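# Online Tolling with Forward-Looking Users: The Optimal Trade-off Between Efficiency and Manipulability

Claude

*Autonomous unpublished manuscript*

## Abstract

Road tolls can be learned from aggregate traffic counts. Jalota, Gopalakrishnan, Azizan, Johari and Pavone showed that this achieves $O(\sqrt T)$ regret and capacity violation over $T$ periods, provided that every user takes a cheapest route in every period. However, a regular user can lower future tolls by avoiding a road today.

We determine how far their guarantee can be made robust to this incentive. Suppose that preferences are drawn i.i.d. and that a policy loses $L$ per period in regret and violation. Even on a single road, some user can then save $\Omega(1/(1+L)^2)$ per period by deviating, unless $L$ is proportional to the number of users. We match this bound on every network, as $T\to\infty$, with a policy that observes only aggregate flows. For fixed preferences and a common origin and destination in an acyclic network, we show that regret, violation and savings from deviating can always be made simultaneously sublinear if and only if the network is series-parallel. On every other such network, truthful toll mechanisms, even randomized ones, lose a constant per user in the worst case.

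## 1 Introduction

Prices can steer self-interested users toward an efficient use of shared infrastructure, but the right prices depend on private preferences. A planner can either ask for these preferences or infer the prices from behavior.

Jalota et al. [1] examine both options for capacitated road networks. They show that Vickrey–Clarke–Groves (VCG) payments can be charged as tolls on parallel networks, and they give a network on which this fails. Their main result avoids elicitation: gradient updates based on aggregate flows achieve $O(\sqrt T)$ regret and capacity violation.

Learning does not remove the incentive problem, since a user's route choices now play the role of a report. One might hope that a better algorithm, or a large population, would make manipulation unprofitable at little cost. We show that the cost is unavoidable, and we find its exact order.

### 1.1 Our Contributions

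Let $n$ be the number of users. Call regret plus violation the *loss* of a policy, and call the most that one user can save by deviating its *gain*. Both are measured per period.

- **A tight trade-off.** In the i.i.d. model of [1], the smallest worst-case gain compatible with loss $L$ is of order $1/(1+L)^2$, for all $L$ up to a constant fraction of $n$ (Theorems 1 and 2). In particular, every policy with sublinear regret and violation can be manipulated for $\Omega(T)$ in total, with a constant that does not decrease with $n$.
- **A dichotomy for fixed preferences.** On series-parallel networks, a small change to the algorithm of [1] makes loss and gain vanish together (Theorem 3). On every other acyclic two-terminal network this is impossible, and zero gain forces loss $\Omega(n)$ (Theorem 4). This is the order of loss incurred by charging no tolls at all.

**Organization.** Section 2 discusses earlier work and Section 3 states the model. Section 4 treats i.i.d. preferences, Section 5 treats fixed preferences, and Section 6 concludes. The two longer proofs are in the appendices.

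## 2 Literature Review

The incentive to withhold demand under uniform prices is well known [2], as is the fact that it fades in regular large markets [3, 4]. For Bayesian double auctions with smooth priors, Rustichini, Satterthwaite and Williams [5] obtain misreports of order $1/n$ and inefficiency of order $1/n^2$. Theorem 2 uses the classical observation behind this literature, that a small reduction in demand has a second-order cost. It applies that observation to all policies at once. Our matching upper bound assumes no regularity.

Worst-case incentive guarantees are usually derived from differential privacy, following McSherry and Talwar [6]. Rogers et al. [7] use this approach for tolls in congestion games. Our toll distribution is the exponential mechanism of [6], for which the privacy argument bounds the gain by $O(1/L)$. We improve this to the optimal $O(1/L^2)$ and dispense with reports. Our statistical audit is in the spirit of Radner's review strategies [8]. Learning against strategic agents has also been studied for revenue [9] and for constrained allocation with reports and payments [10].

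For fixed preferences, Amin, Jaillet and Wu [11] and Amin et al. [12] prove that market-clearing tolls support the VCG outcome on series-parallel networks. Theorem 3 builds on their result. On the negative side, Cohen et al. [13] rule out exactly efficient truthful mechanisms with Walrasian prices for multi-unit demands, and Barberà and Jackson [14] prove a large-market impossibility for non-bossy exchange rules. Theorem 4 holds on a fixed network and allows randomization, inefficiency, excess demand and approximate truthfulness together. Its proof uses a standard Pólya tree distribution [15], in a way suggested by tree aggregation in private counting [16].

## 3 Model and Problem Formulation

We recall the model of [1] and then add a measure of manipulability.

### 3.1 Preliminaries and User Optimization

The network is a directed graph $G=(V,E)$ with $d=|E|$ edges, capacities $c_e>0$ and travel times $l_e\ge0$. In each period $t$, the planner posts tolls $\tau^t\ge 0$. The origin–destination (O-D) pairs and values of time $v_u^t\in[0,1]$ of the $n$ users are then drawn from an unknown distribution $\mathcal D$, independently of everything before.

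Each user $u$ picks an *option*. This is either a simple path $P$ for their O-D pair, at cost $\sum_{e\in P}(v_u^tl_e+\tau_e^t)$, or the outside option, at cost $\lambda_u\in[0,3]$. The resulting edge flow is $x^t$. An *instance* is a pair $(\mathcal D,\lambda)$.

A *myopic* user always picks a cheapest option. Ties are broken by an arbitrary rule that is the same in all instances.

### 3.2 System Optimization and Duality

Let $U_t$ be the total cost of all users in period $t$, excluding tolls. Let $U_t^*$ be its minimum over assignments that respect the capacities. Write $\mu_u(\tau)\in[0,3]$ for the expected cost of a myopic user $u$ under tolls $\tau$. The expected dual function
$$g(\tau)=\sum_u\mu_u(\tau)-c\cdot\tau$$
is concave. When all users are myopic, $\mathbb E[x^t\mid\tau^t,\text{past}]-c$ is a supergradient of $g$ at $\tau^t$, and weak duality gives [1, Lemma 1]
$$U_t-U_t^*\le\tau^t\cdot(c-x^t).\tag{1}$$

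### 3.3 Performance Measures

Regret and violation are evaluated with myopic users:
$$R_T=\mathbb E\sum_t(U_t-U_t^*),\qquad V_T=\mathbb E\Big\|\Big(\sum_t(x^t-c)\Big)_+\Big\|_2 .$$

**Definition 1 (Loss and Gain).** The *loss* $L_T$ of a policy is the supremum over instances of $(\max\{R_T,0\}+V_T)/T$. Its *gain* $\varepsilon_T$ is the supremum, over instances, users and strategies, of the expected saving per period of a user who follows that strategy instead of being myopic, while all others remain myopic.

A strategy may depend on the instance and on the entire history. Our upper bounds use policies that see only past aggregate flows. Our lower bounds cover all measurable randomized policies, including those that ask users for their distributions, observe individual routes, and direct tie-breaking. These bounds use only *imitations*, in which a user behaves throughout as a myopic, truthful user with other values of time.

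## 4 The Optimal Trade-off under I.I.D. Preferences

We first present our policy, and then give its guarantee and a matching lower bound.

### 4.1 Online Learning Algorithm

Equip $B=[0,4]^E$ with the uniform probability measure. Let $\mathcal G$ be the set of concave functions on $B$ that vanish at $0$ and are $\sqrt d\,(n+\max_ec_e)$-Lipschitz. It contains $g-g(0)$. For a parameter $\beta>0$, let $\pi_f$ be the probability density on $B$ proportional to $e^{f/\beta}$.

The set $\mathcal G$ is compact in the supremum norm, and uniform convergence of concave functions implies almost-everywhere convergence of their gradients. Hence $\{\nabla f:f\in\mathcal G\}$ is compact in $L^2(B)$. For any $\eta>0$ we can therefore fix:

- a finite set $\mathcal N\subset\mathcal G$ whose gradients form an $\eta$-net of this set;
- a partition $\mathcal Q$ of $B$ into finitely many cubes such that every $\nabla f$ is within $\eta$, in $L^2(B)$, of a field that is constant on each cube.

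> **Algorithm 1: Audited Random Tolls**
>
> **Phase I: Estimation.** Post independent uniform tolls from $B$ for $\lceil\sqrt T\rceil$ periods. Let $\hat g$ minimize $\sum_t\|x^t-c-\nabla f(\tau^t)\|_2^2$ over $f\in\mathcal N$.
>
> **Phase II: Tolling and Audit.** Set $r_Q=0$ for every $Q\in\mathcal Q$. In each remaining period:
> 1. Post an independent sample $\tau^t\sim\pi_{\hat g}$.
> 2. Add $x^t-c-\nabla\hat g(\tau^t)$ to $r_Q$, where $Q$ is the cube containing $\tau^t$.
> 3. If $\sum_Q\|r_Q\|_2>\sqrt\eta\,T$, raise an *alarm* and charge $4$ on every edge from then on.

### 4.2 Loss and Gain Guarantees

**Theorem 1 (Inverse-Square Gain).** For every graph $G$ there is a constant $K$ with the following property. Fix any $n$, capacities, travel times and $L>0$. Algorithm 1, with $\beta=L/(2d)$ and with $\eta\to0$ sufficiently slowly as $T\to\infty$, satisfies
$$L_T\le L+o(1),\qquad \varepsilon_T\le\frac{K}{(1+L)^2}+o(1).$$

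*Proof sketch.* Integration by parts bounds the loss under $\pi_g$ by $2d\beta$. To keep a distorted estimate $\hat g$ in force, a user must continue to deviate, or the audit fails. An isoperimetric inequality shows that deviating in a fraction $p$ of the periods moves the toll distribution by only $O(p/\beta)$. Because the tolls are random, these deviations cost $\Omega(p^2)$, so the net saving is $O(1/\beta^2)$. To handle directions in which tolls vary little, both effects are measured using the covariance of $\pi_g$. Appendix A gives the proof.

The exponent cannot be improved, even on one road.

**Theorem 2 (Gain Lower Bound).** There is an absolute constant $a>0$ such that the following holds. Consider one edge with travel time $1$ and capacity $3n/4$, where $4\mid n$. For every $T$, each policy with $1+L_T\le an$ satisfies
$$\varepsilon_T\ge\frac{a}{(1+L_T)^2}.$$

*Proof.* Set every $\lambda_u=1$ and write $y=1-v$. A myopic user has cost $v+\min\{\tau,y\}$. If $O$ is the set of users who stay out, the system cost is $\sum_uv_u+\sum_{u\in O}y_u$.

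Let $k$ be the least multiple of $4$ that is at least $k_0(1+L_T)$, where $k_0$ is a large absolute constant. For small $a$ we have $k\le n$. Give $3(n-k)/4$ users the value $y=1$ and $(n-k)/4$ users the value $y=0$. The other $k$ users are *active*. An active user with parameter $s\in[\frac14,\frac34]$ independently draws $y=1$ with probability $\frac12$, and otherwise draws $y$ uniformly from $[s-\frac14,s+\frac14]$. Thus $y$ has density $1$ on that interval.

Put $\Psi_s(\tau)=\mathbb E_y\min\{\tau,y\}$, and let $\tau$ denote the toll in a uniformly random period. Define $C(s)=\mathbb E\Psi_s(\tau)$ in the instance where all active users have parameter $s$.

*Efficiency forces $C$ to rise.* Let $O_s=\{u:y_u<s\}$. Its size has mean $n/4$ and variance at most $k$. The offline optimum can leave out $O_s$ and $(n/4-|O_s|)_+$ further users, who add at most $\sqrt k$ to its expected cost. Also, $\mathbb E|O|\ge n/4-V_T/T$. Hence
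$$\mathbb E\sum_{u\in O\triangle O_s}|y_u-s|=\mathbb E\Big[\sum_{u\in O}(y_u-s)-\sum_{u\in O_s}(y_u-s)\Big]\le L_T+\sqrt k .$$
Every user with $y$ strictly between $s$ and $\tau$ lies in $O\triangle O_s$. The left side is therefore at least $\frac k2\,\mathbb E\min\{|\tau-s|,\frac14\}^2$. For large $k_0$ it follows that
$$\mathbb E|\min\{\tau,1\}-s|\le3\sqrt{2(L_T+\sqrt k)/k}\le\tfrac1{16}.$$
The function $\Psi_s$ is $1$-Lipschitz and constant above $1$, and $\Psi_s(s)=s-\frac1{32}$. Thus
$$C(\tfrac34)-C(\tfrac14)\ge\tfrac38.\tag{2}$$

*Incentives limit the rise.* Let $\mathbb E_j$ refer to the instance in which the first $j$ active users have parameter $s+h$ and the others have parameter $s$. In instance $j+1$, active user $j+1$ can imitate parameter $s$ by subtracting $h$ from each uniform draw. The tolls then have the same law as in instance $j$.

The imitation departs from the myopic choice only when $y-h<\tau<y$. Its expected extra cost per period is at most $\int_0^hz\,dz=h^2/2$. Therefore
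$$\mathbb E_{j+1}\Psi_{s+h}(\tau)\le\mathbb E_j\Psi_{s+h}(\tau)+h^2/2+\varepsilon_T .$$
Summing over $j$ and using $\Psi_{s+h}\le\Psi_s+h/2$ gives
$$C(s+h)\le C(s)+h/2+k(h^2/2+\varepsilon_T).$$
Apply this $2k$ times with $h=1/(4k)$ to obtain $C(\frac34)-C(\frac14)\le\frac5{16}+2k^2\varepsilon_T$. By (2), $\varepsilon_T\ge1/(32k^2)$. ∎

## 5 Fixed Preferences and VCG Tolls

Theorem 2 relies on preferences that vary from day to day. In this section, loss and gain are taken only over instances in which $\mathcal D$ is a point mass. The graph is acyclic and *two-terminal*: all users share one O-D pair, and every edge lies on a path joining it. Capacities are positive integers.

### 5.1 Series-Parallel Road Networks

A network is *series-parallel* if it is built from single edges by series and parallel composition. Let $U^*$ be the optimal cost and $U^*_{-u}$ the optimal cost without user $u$. By [12, Theorems 1 and 2] with coalitions of size one, such a network has tolls $\tau^*\in[0,3]^E$ with
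$$g(\tau^*)=U^*,\qquad \mu_u(\tau^*)=U^*-U^*_{-u}\quad\text{for all }u.\tag{3}$$
That result assumes positive travel times, and (3) extends to $l_e\ge0$ by compactness.

**Theorem 3 (Vanishing Loss and Gain).** On a series-parallel network, let $c'=(1+T^{-1/4})c$. The policy
$$\tau^1=0,\qquad\tau^{t+1}=\big(\tau^t+T^{-1/2}(x^t-c')\big)_+$$
has $L_T+\varepsilon_T=O(T^{-1/4})$, with a constant depending on $n$, $d$ and $c$.

*Proof.* For any user behavior, the standard gradient bound [17] gives
$$\sum_t(\tau-\tau^t)\cdot(x^t-c')\le O(\sqrt T)\quad\text{for all }\tau\in[0,3]^E.\tag{4}$$
Taking $\tau=0$ and using (1) shows that $R_T\le O(\sqrt T)$. Myopic users avoid any edge whose toll exceeds $3$, so the tolls stay bounded. The coordinatewise bound $\sum_t(x^t-c')\le\sqrt T\,\tau^{T+1}$ then gives $V_T=O(T^{3/4})$.

Now let user $u$ follow any strategy. By weak duality without $u$, the cost of $u$ in period $t$ is
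$$U_t+\tau^t\cdot x^t-\sum_{u'\ne u}\mu_{u'}(\tau^t)\ \ge\ U_t+\tau^t\cdot(x^t-c)-U^*_{-u}.$$
By (4), replacing $\tau^t$ with $\tau^*$ on the right increases its sum over $t$ by at most $O(T^{3/4})$. Moreover, $U_t+\tau^*\cdot(x^t-c)\ge g(\tau^*)$. So (3) shows that every strategy has total cost at least
$$T\mu_u(\tau^*)-O(T^{3/4}).\tag{5}$$

When all users are myopic, $x^t-c'$ is a supergradient of $g(\tau)-T^{-1/4}c\cdot\tau$ at $\tau^t$. Combining (4) with $g(\tau^t)\le g(\tau^*)$ gives $\sum_tc\cdot(\tau^t-\tau^*)\le O(T^{3/4})$. Since $\sum_u\mu_u=g+c\cdot\tau$,
$$\sum_u\sum_t\big(\mu_u(\tau^t)-\mu_u(\tau^*)\big)\le O(T^{3/4}).$$
Applying (5) to all users other than $u$ bounds the myopic cost of $u$ by $T\mu_u(\tau^*)+O(T^{3/4})$. Comparison with (5) for $u$ bounds the gain. ∎

### 5.2 General Road Networks

The example in [1, Appendix B] shows that VCG payments need not be equilibrium tolls, but it does not exclude other truthful mechanisms. Its two users must take the two outer routes, so blocking the bridge and selling the faster outer route by a second-price auction is truthful and efficient. With outside options, we can rule out every mechanism.

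**Theorem 4 (Lower Bound Beyond Series-Parallel Networks).** Let $G$ be an acyclic two-terminal graph that is not series-parallel. There are constants $a,K>0$, depending only on $G$, such that for every even $n$ some capacities and travel times have the following property. For every $T$, each policy with $1+L_T\le an$ satisfies
$$\varepsilon_T\ge\exp\big(-K\log^2(2+L_T)\big).$$

*Proof sketch.* The graph contains a fast route through two bottlenecks and two slow routes through one bottleneck each. If a group's values of time rise from $0$ to $1$, efficiency forces each member's cost to rise by about $7/6$ or more. We show that anonymous tolls with a very small gain allow a rise of only about $1$. Appendix B gives the proof.

The proof uses only imitations, so the case $T=1$ gives the following.

**Corollary 1.** On these networks, consider a mechanism that maps reports to random tolls and an equilibrium assignment under those tolls. If it is truthful in expectation, its worst-case loss is at least $an-1$.

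## 6 Conclusion and Future Work

In the i.i.d. model, reducing the gain to $\varepsilon$ requires a loss of order $\varepsilon^{-1/2}$ per period, until the loss reaches the order of the population. With fixed preferences, the conflict disappears exactly on series-parallel networks.

Two questions remain open. First, Algorithm 1 is not computationally efficient and relies on a commitment to punish. We give no rate for its $o(1)$ terms, and its constant $K$ may be exponential in $d$. Adding noise to the update of [1] might achieve the same trade-off more practically. Second, Theorems 1 and 4 leave a gap between $L^{-2}$ and $L^{-O(\log L)}$ for fixed preferences on networks that are not series-parallel.

## References

1. D. Jalota, K. Gopalakrishnan, N. Azizan, R. Johari, M. Pavone. Online learning for traffic routing under unknown preferences. arXiv:2203.17150, 2022.
2. L. Ausubel, P. Cramton, M. Pycia, M. Rostek, M. Weretka. Demand reduction and inefficiency in multi-unit auctions. *Rev. Econ. Stud.*, 2014.
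3. D. J. Roberts, A. Postlewaite. The incentives for price-taking behavior in large exchange economies. *Econometrica*, 1976.
4. E. Azevedo, E. Budish. Strategy-proofness in the large. *Rev. Econ. Stud.*, 2019.
5. A. Rustichini, M. Satterthwaite, S. Williams. Convergence to efficiency in a simple market with incomplete information. *Econometrica*, 1994.
6. F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
7. R. Rogers, A. Roth, J. Ullman, Z. S. Wu. Inducing approximately optimal flow using truthful mediators. arXiv:1502.04019, 2015.
8. R. Radner. Repeated principal-agent games with discounting. *Econometrica*, 1985.
9. K. Amin, A. Rostamizadeh, U. Syed. Learning prices for repeated auctions with strategic buyers. *NeurIPS*, 2013.
10. Y. Dai, N. Golrezaei, P. Jaillet. Efficiency, feasibility, and incentive-awareness in constrained online resource allocation. arXiv:2507.09473, 2025.
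11. S. Amin, P. Jaillet, M. Wu. Efficient carpooling and toll pricing for autonomous transportation. arXiv:2102.09132, 2021.
12. S. Amin, P. Jaillet, H. Pulyassary, M. Wu. Market design for capacity sharing in networks. arXiv:2307.03994.
13. E. Cohen, M. Feldman, A. Fiat, H. Kaplan, S. Olonetsky. Truth and envy in capacitated allocation games. arXiv:1003.5326, 2010.
14. S. Barberà, M. Jackson. Strategy-proof exchange. *Econometrica*, 1995.
15. R. D. Mauldin, W. Sudderth, S. Williams. Pólya trees and random distributions. *Ann. Statist.*, 1992.
16. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
17. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
18. R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.
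19. S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 1999.
20. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
21. R. Duffin. Topology of series-parallel networks. *J. Math. Anal. Appl.*, 1965.
22. J. Valdes, R. Tarjan, E. Lawler. The recognition of series parallel digraphs. *SIAM J. Comput.*, 1982.

## Appendix A: Proof of Theorem 1

We first establish properties of the toll distribution, then analyze myopic play, and finally bound the cost of any deviation from below.

Write $\pi=\pi_g$ and $\hat\pi=\pi_{\hat g}$. An error is *negligible* if it is at most $T\,e(\eta,T)$, uniformly over instances and strategies, where $\lim_{\eta\to0}\limsup_{T\to\infty}e(\eta,T)=0$. Such errors are $o(T)$ when $\eta\to0$ slowly enough. Constants hidden in $O(\cdot)$ may depend on $n$, $\beta$ and the network. In particular, all densities $\pi_f$ with $f\in\mathcal G$ are $O(1)$.

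### A.1 Properties of the Toll Distribution

Let $\Sigma$ be the covariance matrix of $\pi$, and put $|z|_\Sigma=\sqrt{z^\top\Sigma z}\le2\|z\|_1$. We use two published facts about log-concave distributions.

- There is an absolute constant $A$ such that $\mathbb E_\pi|\phi-\mathbb E_\pi\phi|\le A\sqrt d\,\mathbb E_\pi|\nabla\phi|_\Sigma$ for every Lipschitz $\phi$. This is the Cheeger inequality of [18, 19], applied in isotropic coordinates.
- A one-dimensional marginal with standard deviation $\sigma$ has density at most $1/\sigma$ [20, Lemma 5.5].

Define $\kappa=A\sqrt d/\beta$ and $\Delta=\mathbb E_{\hat\pi}|\nabla\hat g-\nabla g|_\Sigma$.

**Lemma 1 (Stability).** We have $\|\hat\pi-\pi\|_1\le\kappa\Delta$. If $\kappa\Delta\le1$, then for every $w\ne0$ the density of $w\cdot\tau$ under $\hat\pi$ is at most $16/|w|_\Sigma$.

*Proof.* For the first claim, apply the Cheeger inequality to $\phi=\hat\pi/\pi$, whose gradient is $\phi\,(\nabla\hat g-\nabla g)/\beta$.

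For the second, let $\hat\sigma$ be the standard deviation of $w\cdot\tau$ under $\hat\pi$. By Chebyshev's inequality, some interval of length $4\hat\sigma$ has probability at least $3/4$ under $\hat\pi$, and hence at least $1/4$ under $\pi$. The density bound for $\pi$ gives $4\hat\sigma/|w|_\Sigma\ge1/4$. The density bound for $\hat\pi$ then proves the claim. ∎

### A.2 Upper Bound on the Loss

**Lemma 2 (Myopic Play).** If all users are myopic then, up to negligible errors, $R_T\le d\beta T$, $V_T\le\sqrt d\,\beta T$, and user $u$ has expected total cost $T\,\mathbb E_\pi\mu_u$.

*Proof.* In each period of Phase I, the squared error of $f$ minus that of $g$ is bounded and has conditional mean $\|\nabla f-\nabla g\|_{L^2}^2$. Azuma's inequality and a union bound over $\mathcal N$ give $\|\nabla\hat g-\nabla g\|_{L^2}\le2\eta$ with probability $1-o(1)$.

On this event, Lemma 1 gives $\|\hat\pi-\pi\|_1=O(\eta)$. If Phase II were run without the alarm, the residuals would have total drift $O(\eta)$ per period. Doob's inequality would then give
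$$\mathbb E\max_t\sum_Q\|r_Q\|_2=O(\eta T+|\mathcal Q|\sqrt T).$$
So the alarm has probability $O(\sqrt\eta)+o(1)$. This proves the claim about costs. By (1) and martingale concentration, it also shows that, up to negligible errors,
$$R_T\le-T\,\mathbb E_\pi[\tau\cdot\nabla g],\qquad V_T\le T\,\|(\mathbb E_\pi\nabla g)_+\|_2 .$$

Let $\pi_e$ be the Lebesgue density of $\tau_e$ under $\pi$. Nobody uses edge $e$ when $\tau_e>3$, so $\pi_e$ is nonincreasing on $[3,4]$ and $\pi_e(4)\le1$. Since $\pi\nabla g=\beta\nabla\pi$, integration by parts gives
$$\mathbb E_\pi\partial_eg=\beta(\pi_e(4)-\pi_e(0))\le\beta,\qquad-\mathbb E_\pi[\tau_e\partial_eg]=\beta(1-4\pi_e(4))\le\beta .\qquad∎$$

### A.3 Upper Bound on the Gain

Let $N$ be the largest number of options available for any O-D pair.

**Lemma 3 (Cost of a Deviation).** If $\kappa\le1/(4d)$ then, up to a negligible error, every strategy of user $u$ has expected total cost at least $T(\mathbb E_\pi\mu_u-288dN^2\kappa^2)$.

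*Proof.* Condition on Phase I, whose length is negligible. This fixes $\hat g$. Let $\mathcal T$ be the set of Phase II periods up to and including the alarm, or all of Phase II if there is none. Put $S=\mathbb E|\mathcal T|$. Whether $t\in\mathcal T$ is determined before $\tau^t$ is drawn. Each period after the alarm costs the user at least $\lambda_u\ge\mathbb E_\pi\mu_u$.

Let $w_t\in\{-1,0,1\}^E$ be the edge-incidence vector of the option that $u$ chooses, minus that of the myopic option. Then $x^t-w_t$ is the flow of myopic users. The final residuals therefore satisfy
$$\mathbb E\sum_{t\in\mathcal T:\,\tau^t\in Q}w_t=\mathbb E\,r_Q+S\int_Q(\nabla\hat g-\nabla g)\,d\hat\pi .$$
We always have $\sum_Q\|r_Q\|_2\le\sqrt\eta\,T+O(1)$. Also, $\nabla\hat g-\nabla g$ is within $O(\eta)$, in $L^1(\hat\pi)$, of a field that is constant on each cube. Taking norms and summing over $Q$ gives, up to a negligible error,
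$$\mathbb E\sum_{t\in\mathcal T}|w_t|_\Sigma\ge S\Delta.\tag{6}$$

Suppose first that $\kappa\Delta>1$. Then $\Delta>4d$, whereas $|w_t|_\Sigma\le2d$. By (6), $S$ is negligible, and the claim follows.

Suppose now that $\kappa\Delta\le1$. Given the user's attributes, the costs of two distinct options differ by $w\cdot\tau^t+b$, where $w\ne0$ is the difference of their incidence vectors and $b$ is a constant. The attributes are independent of $\tau^t$, so Lemma 1 gives
$$\mathbb E\big(3\kappa|w|_\Sigma-|w\cdot\tau^t+b|\big)_+\le\frac{16}{|w|_\Sigma}\,(3\kappa|w|_\Sigma)^2\le288d\kappa^2 .$$
Let $e_t\ge0$ be the cost of the chosen option minus the myopic cost. Summing the last bound over all pairs of options shows that, whatever the user chooses in period $t\in\mathcal T$,
$$\mathbb E\big[3\kappa|w_t|_\Sigma-e_t\mid\text{past}\big]\le288dN^2\kappa^2 .$$
By (6), the expected cost during $\mathcal T$ is therefore, up to a negligible error, at least
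$$S\big(\mathbb E_{\hat\pi}\mu_u+3\kappa\Delta-288dN^2\kappa^2\big).$$
Finally, $\mathbb E_{\hat\pi}\mu_u+3\kappa\Delta\ge\mathbb E_\pi\mu_u$ by Lemma 1, because $0\le\mu_u\le3$. ∎

With $\beta=L/(2d)$, Lemma 2 gives $L_T\le L+o(1)$. If $L\ge8Ad^{5/2}$, Lemmas 2 and 3 give $\varepsilon_T\le1152A^2d^4N^2/L^2+o(1)$. For smaller $L$, the trivial bound $\varepsilon_T\le3$ suffices. This proves Theorem 1.

## Appendix B: Proof of Theorem 4

We first limit how fast the cost of a group of similar users can rise. We then construct instances in which efficiency requires a faster rise.

### B.1 Generic Bound on the Cost of a Group

**Lemma 4 (Group Cost Bound).** Let $0<\delta\le\frac14$, $k\ge2$ and $\varepsilon\ge0$. For $i=0,\dots,k$, let $C_i:[0,1]^{k+1}\to[0,3]$ and $q_i:[0,1]^{k+1}\to[0,1]$ be measurable. Suppose that
$$C_j(v)\le C_i(v)+q_i(v)(v_j-v_i),\tag{7}$$
$$C_i(v+h\mathbf e_i)\le C_i(v)+q_i(v)h+\varepsilon\tag{8}$$
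for all $i,j,v$ and all $0<h\le1-v_i$. Suppose also that $C_0(v')-C_0(v)\ge1+4\delta$ for all $v\in[0,2\delta]^{k+1}$ and $v'\in[1-2\delta,1]^{k+1}$. Then $\varepsilon\ge\exp(-K_\delta\log^2k)$, where $K_\delta$ depends only on $\delta$.

*Proof.* We average (8) against a weight under which (7) cancels almost all of the terms $q_i$.

*Step 1: The weight.* Work on the region $v_0<\dots<v_k$. Bisect the index interval $[0,k]$ recursively to obtain a binary tree of depth $\ell=\lceil\log_2k\rceil$ with leaves $[i-1,i]$. For a node $I=[i,j]$, put
$$W_I=v_j-v_i,\qquad s_I=(C_j-C_i)/W_I .$$
By (7), $q_j\le s_I\le q_i$. In particular, $q_0\ge\dots\ge q_k$.

Let $\alpha=\delta/\ell$. Give the root the random width $\delta Y$, with $Y\sim\mathrm{Beta}(\delta,4)$. Split the width of each internal node $I$ between its left and right children $I',I''$ in an independent $\mathrm{Beta}(\alpha,\alpha)$ proportion. Each split has Jacobian $W_I$, so the $k$ leaf widths have joint density
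$$p\ \propto\ Y^{\delta}(1-Y)_+^3\prod_{I\text{ leaf}}\frac1{W_I}\prod_{I\text{ internal}}\Big(\frac{W_{I'}W_{I''}}{W_I^2}\Big)^{\alpha}.$$

Let $D=\sum_iC_i\,\partial/\partial v_i$, so that $D\log W_I=s_I$. Wherever $p>0$,
$$\sum_iq_i+D\log p=\Big(\sum_iq_i-\sum_{I\text{ leaf}}s_I\Big)+\alpha\!\!\sum_{I\text{ internal}}\!\!(s_{I'}+s_{I''}-2s_I)+\Big(\delta-\frac{3Y}{1-Y}\Big)s_{[0,k]} .$$
The first term is at most $q_0\le1$, and the last is at most $\delta$. For an internal node $I=[i,j]$, the slope $s_I$ is a weighted average of $s_{I'}\ge s_{I''}$, so $s_{I'}+s_{I''}-2s_I\le q_i-q_j$. These bounds sum to at most $1$ on each level of the tree. Hence
$$\sum_iq_i+D\log p\le1+2\delta.\tag{9}$$

*Step 2: Removing small widths.* The Beta integral gives $\mathbb EY^{-\alpha/2}\le4$, and $\mathbb E\theta^{-\alpha/2}\le3$ for $\theta\sim\mathrm{Beta}(\alpha,\alpha)$. Set
$$\xi=\frac\delta2\Big(\frac{\delta}{24k\,3^\ell}\Big)^{2/\alpha}.$$
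By Markov's inequality,
$$\omega:=\sum_{I\text{ leaf}}\Pr(W_I\le2\xi)\le4k\,3^\ell(2\xi/\delta)^{\alpha/2}=\delta/6 .$$
Let $\chi$ be smooth, equal to $0$ below $1$ and to $1$ above $2$, with $0\le\chi'\le2$. Define
$$X=\prod_{I\text{ leaf}}\chi(W_I/\xi),\qquad\psi(z)=\chi\Big(\frac{3z}\delta\Big)-\chi\Big(\frac{3(z-1+2\delta)}\delta\Big),\qquad J=\psi(v_0)\,X\,p .$$
Extended by zero, $J$ is a nonnegative $C^2$ function supported in $[\delta/3,1-\delta/3]^{k+1}$, and $\int J\le1$.

*Step 3: Upper bound.* We have $DX\le4\sum_{I\text{ leaf}}\mathbf 1\{W_I\le2\xi\}$. The positive and negative parts of $\psi'$ each integrate to $1$. Where $p>0$, they confine $v$ to $[0,2\delta]^{k+1}$ and $[1-2\delta,1]^{k+1}$, respectively. Therefore
$$\int C_0\,\psi'(v_0)\,Xp\le-(1+4\delta)(1-\omega).$$
Together with (9), this gives
$$\sum_i\int(q_iJ+C_i\,\partial_iJ)\le1+2\delta+4\omega-(1+4\delta)(1-\omega)\le-\delta.\tag{10}$$

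*Step 4: Lower bound.* Apart from a constant and $(1-Y)_+^3$, the function $J$ has $O(k)$ factors. Each is a cutoff or a power of some $W_I$ with exponent in $[-1,1]$. On the support of $J$, every $W_I$ is at least $\xi$, and $\xi\le\delta$. The product rule gives $|\partial_i^2J|\le O(k^2/\xi^2)(1-Y)^{-2}p$ there. Since $\mathbb E(1-Y)^{-2}\le2$, we obtain $\|\partial_i^2J\|_1\le M:=A'k^2/\xi^2$ for an absolute constant $A'\ge1$.

Take $h=\delta/(4(k+1)M)\le\delta/3$. Multiply (8) by $J(v)/h$, integrate, and change variables to get
$$\int C_i(v)\,\frac{J(v-h\mathbf e_i)-J(v)}h\,dv\le\int q_iJ+\frac\varepsilon h .$$
Taylor's theorem then gives $\int(q_iJ+C_i\partial_iJ)\ge-\varepsilon/h-2hM$. Summing over $i$ and comparing with (10) yields
$$\varepsilon\ge\frac{\delta^2}{8(k+1)^2M}.$$
Finally, $\log M=O_\delta(\log^2k)$. ∎

### B.2 The Network

Since $G$ is not series-parallel, it contains a subdivided Wheatstone bridge [21, 22]. That is, there are distinct vertices $b_0,b_1,b_2,b_3$ and internally disjoint directed paths
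$$b_0\to b_1,\quad b_0\to b_2,\quad b_1\to b_2,\quad b_1\to b_3,\quad b_2\to b_3 .$$
Add a path from the origin to $b_0$ and a path from $b_3$ to the destination, and call the union $H$. By acyclicity, $H$ has exactly three O-D paths.

Choose one *bottleneck* edge on $b_0\to b_1$ and one on $b_2\to b_3$, and give each capacity $n/2$. The other edges of $H$ have capacity $n$, and edges outside $H$ have capacity $1$.

Cut a topological order of $G$ just after $b_1$. Every edge crossing this cut has travel time $1$, except the one on $b_1\to b_2$. All remaining edges have travel time $0$. Each O-D path crosses the cut once, so its travel time is $0$ or $1$. In $H$, the *fast* route has time $0$ and uses both bottlenecks. The two *slow* routes have time $1$ and use one bottleneck each.

Let $z_u$ equal $0$, $1$ or $2$ according to whether $u$ takes a path of time $0$, a path of time $1$, or the outside option. Then $2-z_u$ is at most the number of bottlenecks that $u$ uses plus twice the number of edges that $u$ uses outside $H$. Let $\bar z_u$ be the expected time average of $z_u$. Summing over users gives $\sum_u(2-\bar z_u)\le n+2d+2\sqrt d\,L_T$, and hence
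$$\sum_u(\bar z_u-1)\ge-2d(1+L_T).\tag{11}$$

### B.3 The Instances

Let $\delta$ be a small absolute constant and put $m=\lceil2d(1+L_T)/\delta\rceil$. Then $L_T\le\delta m$, and $8m\le n$ when $a$ is small. The population is as follows.

| Group | Size | Value of time | Outside option |
|---|---|---|---|
| Commuters | $6m$ | $v_i\in[0,1]$ | $3$ |
| A | $m$ | $0$ | $1/4$ |
| B | $m$ | $0$ | $3/4$ |
| F | $n-8m$ | $0$ | $3$ |

Index the commuters by $0,\dots,k$, where $k=6m-1$. Under myopic play, let $C_i(v)$ be the expected cost per period of commuter $i$, and let $q_i(v)$ be their expected travel time per period. Inequality (7) holds because commuter $j$ could choose the option of commuter $i$ at the same tolls. Inequality (8) holds with $\varepsilon=\varepsilon_T$ because a commuter with value $v_i+h$ can imitate $v_i$. It remains to check the last hypothesis of Lemma 4.

**Low values.** Let $v\in[0,2\delta]^{k+1}$. All users fit on the slow routes, so $U^*\le12\delta m$. The policy's expected system cost per period is therefore at most $13\delta m$. Hence some user in A stays out with expected frequency at most $52\delta$. Whenever that user travels, some path has toll at most $1/4$. Thus
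$$C_0(v)\le\tfrac14+2\delta+3\cdot52\delta .$$

**High values.** Let $v'\in[1-2\delta,1]^{k+1}$. Leave out A and B, send $2m$ commuters on the fast route, and split everyone else evenly between the slow routes. This is feasible, so $U^*\le5m$.

Let $Z$ be the sum of $\bar z_u$ over the commuters. Let $O_A,O_B,O_F$ be the expected numbers of users per period who stay out in the other three groups. By (11),
$$Z\ge6m-O_A-O_B-O_F-\delta m .$$
The expected system cost per period is at most $5m+\delta m$, and it is at least
$$Z-12\delta m+\tfrac14O_A+\tfrac34O_B+3O_F\ \ge\ 5m-13\delta m+\tfrac34(m-O_A)+\tfrac14(m-O_B)+2O_F .$$
It follows that $O_B\ge(1-56\delta)m$, $O_F\le7\delta m$ and $Z\ge(4-8\delta)m$.

Whenever a user in B stays out, every path has toll at least $3/4$. Each commuter $u$ has cost at least $(1-2\delta)z_u+\frac34$ in such periods, and at least $(1-2\delta)z_u$ in all others. The commuters' average cost is therefore at least $\frac23+\frac34-O(\delta)$. By (7), their costs differ by at most $2\delta$, so $C_0(v')\ge\frac{17}{12}-O(\delta)$.

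Combining the two cases gives $C_0(v')-C_0(v)\ge\frac76-O(\delta)$, which is at least $1+4\delta$ for small $\delta$. Lemma 4, with $k=O(d(1+L_T))$, proves Theorem 4. ∎
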